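# The Tradeoff Between Queries and Error Probability in a Permutation-Based Variant of Mastermind

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the HiddenPermutation game, called LeadingOnes in black-box optimization, one has to find a string $z\in\{0,1\}^n$ and a permutation $\pi$ of its positions. A query $x$ is answered by the number of initial positions, in the order $\pi$, on which $x$ agrees with $z$. Afshani, Agrawal, Doerr, Doerr, Larsen, and Mehlhorn showed that this takes $\Theta(n\log n)$ queries deterministically and $\Theta(n\log\log n)$ queries in expectation.

We determine how the number of queries depends on the permitted error probability $\delta$. For fixed $\varepsilon\in(0,1)$ and all $0\le\delta\le1-2^{-(1-\varepsilon)n}$, it is
$$\Theta\Bigg(n\log\log n+\frac{n\log n}{\log\big(2+\frac{n\log n}{\log(1/\delta)}\big)}\Bigg).$$
When $\log(1/\delta)\ge n^{1-o(1/\log\log n)}$, we also find the leading constant. Error $2^{-n}$ takes $(1+o(1))\,n\log_2 n/\log_2\log_2 n$ queries. For fixed $\beta>0$, error $n^{-\beta n}$ takes $(\rho(\beta)+o(1))\,n\log_2 n$ queries. Here $\rho$ is an explicit piecewise linear function with infinitely many corners, given by the constants of Rivest and Shamir for write-once memories.

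## 1 Introduction

A bound on the expected query complexity of a problem says little about how many queries are needed to be almost certain of the answer. As the permitted error probability decreases to zero, the randomized complexity rises to the deterministic one. If the two differ, it is natural to ask how much reliability comes for free and what the rest costs. We answer this for a guessing game in which they differ by a factor of order $\log n/\log\log n$.

### 1.1 Problem Description and Summary of Main Results

Write $[n]=\{1,\dots,n\}$ and $[a..b]=\{a,\dots,b\}$. Logarithms are binary. The secret in the HiddenPermutation problem consists of a string $z\in\{0,1\}^n$ and a permutation $\pi$ of $[n]$. A query $x\in\{0,1\}^n$ receives the *score*
$$f(x)=\max\{i\in[0..n]\mid x_{\pi(j)}=z_{\pi(j)}\text{ for all }j\le i\}.$$
Let $Q(n,\delta)$ be the least $T$ such that some randomized strategy asks at most $T$ queries and, for every secret, outputs that secret with probability at least $1-\delta$.

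To state the result, let $h$ be the binary entropy function. Put $Z_0=0$ and $Z_1=1$. For $j\ge1$, define $Z_{j+1}>Z_j$ by
$$Z_{j+1}\,h(Z_j/Z_{j+1})=1 .$$
Thus $Z_2\approx1.294$, $Z_3\approx1.549$, and $Z_4\approx1.783$. Let $\rho$ be the function that interpolates linearly between the values
$$\rho\Big(\frac1{j+1}\Big)=\frac{Z_j}{j+1},\qquad j=1,2,\dots,$$
with $\rho(0)=0$ and $\rho(\beta)=1/2$ for $1/2\le\beta\le\infty$.

**Theorem 1.1.** *Fix $\varepsilon\in(0,1)$. Let $\delta=\delta(n)$ satisfy $0\le\delta\le1-2^{-(1-\varepsilon)n}$, and put $\beta=\log(1/\delta)/(n\log n)$.*

*(a) With constants that depend only on $\varepsilon$,*
$$Q(n,\delta)=\Theta\Big(n\log\log n+\frac{n\log n}{\log(2+1/\beta)}\Big).$$

*(b) If $\log(1/\delta)\ge n^{1-o(1/\log\log n)}$, then $Q(n,\delta)=(1+o(1))\,\rho(\beta)\,n\log n$.*

*Both statements also hold if only $z$ has to be found.*

Some cases are listed below.

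| Error probability $\delta$ | $Q(n,\delta)$ |
|---|---|
| from $1-2^{-0.99n}$ down to $2^{-n^{0.99}}$ | $\Theta(n\log\log n)$ |
| $2^{-n/\log n}$ | $\sim n\log n/(2\log\log n)$ |
| $2^{-n}$ | $\sim n\log n/\log\log n$ |
| $n^{-n/4}$ | $\sim 0.387\ldots\; n\log n$ |
| $n^{-n/3}$ | $\sim 0.431\ldots\; n\log n$ |
| at most $n^{-n/2}$, including $0$ | $\sim 0.5\, n\log n$ |

The theorem shows how far the $\Theta(n\log\log n)$ bound of Afshani et al. [1] extends in both directions.

1. A budget of $O(n\log\log n)$ queries achieves error $\delta$ if and only if $\log(1/\delta)\le n^{1-\Omega(1/\log\log n)}$. In particular, it cannot achieve error $2^{-\Omega(n)}$.
2. With $o(n\log\log n)$ queries, the success probability is at most $2^{-(1-o(1))n}$. Guessing $z$ already achieves $2^{-n}$.

The upper bound is proved in Section 3, by a strategy that does not need to know $\delta$. Sections 4 and 5 contain the two lower bounds. We do not determine the leading constant outside the range of part (b).

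### 1.2 Origin of the Problem and Related Work

The problem comes from black-box complexity, which was introduced by Droste, Jansen, and Wegener [6] and is surveyed in [4]. Doerr and Winzen [3] gave a strategy with $O(n\log n/\log\log n)$ expected queries. Afshani et al. [1] improved this to the optimal $\Theta(n\log\log n)$ and proved that deterministic strategies need $\Theta(n\log n)$. By Theorem 1.1, the order of growth that appeared in [3] is the true complexity at error $2^{-n}$.

Monte Carlo black-box complexity was studied by Doerr and Lengler, who proved a quadratic lower bound for $(1+1)$ elitist algorithms on this problem at constant error [5]. For unrestricted strategies, we know of no earlier bounds in terms of $\delta$ beyond those that follow from [1] by restarting or by fixing the random choices.

The numbers $Z_j$ come from the write-once memories of Rivest and Shamir [11]. Asymptotically, $Z_j$ is the number of write-once cells per message bit needed to store $j$ successive messages of equal length. See [8, 12] for the full capacity region. Our size reduction routine borrows the constant-weight counting behind that theory, but we use no theorem about such memories.

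Our strategy builds on that of [1]. From there we take the disjoint candidate sets, their arrangement in levels of bounded capacity, and the test of whether the next position lies in an earlier set. Locating several positions at once goes back to [3]. What we add is a size reduction with the optimal worst-case rate, a way to profit from positive tests, and a large-deviation analysis.

Section 4 extends the deterministic adversary of [1], which treats two positions at a time, to random blocks of any length. A similar two-position adversary was used for submodular minimization in [2]. Section 5 uses two observations of [1]: different scores give disjoint candidate sets, and the best score rarely jumps far. It replaces their potential function by a coding argument at many scales, in the spirit of the cell-probe techniques of [7, 10].

## 2 Preliminaries

A deterministic strategy is a tree whose nodes carry queries and whose edges correspond to the scores $0,\dots,n$. A randomized strategy is a distribution over such trees. The *prefix of length $s$* of a secret is the sequence $(\pi(i),z_{\pi(i)})_{i\le s}$. It determines the function $\min\{f,s\}$.

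For lower bounds we use Yao's averaging argument [13]. Suppose that a randomized strategy with $T$ queries outputs $z$ with probability at least $p$ for every secret. Then some deterministic strategy does so for at least a $p$-fraction of the secrets. Let it ask its output as one more query, and extend its tree arbitrarily to a complete infinite tree. It therefore suffices to bound the probability that a deterministic strategy queries $z$ early when the secret is uniformly random.

For $u,v\ge0$ define, with the usual conventions at zero,
$$G(u,v)=(u+v)\,h\Big(\frac u{u+v}\Big)=v\log\Big(1+\frac uv\Big)+u\log\Big(1+\frac vu\Big).$$
This function is homogeneous of degree one and concave, hence superadditive. It is nondecreasing in each argument, and strictly increasing if the other argument is positive. Also $G(u,v)\le u+v$. With $D_j=Z_{j+1}-Z_j$, the recursion for $Z_j$ reads
$$G(Z_j,D_j)=1\qquad(j\ge1).\tag{1}$$

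**Lemma 2.1.**

*(i) We have $1/2>D_1>D_2>\dots>0$ and $Z_j=(1+o(1))\,j/\log j$.*

*(ii) For $j\ge1$ and $\frac1{j+2}\le\beta\le\frac1{j+1}$, we have $\rho(\beta)=D_j+\lambda_j\beta$, where $\lambda_j=Z_j-(j+1)D_j$. The function $\rho$ is concave and nondecreasing.*

*(iii) We have $\rho(\beta)=(1+o(1))/\log(1/\beta)$ as $\beta\to0$, and $\rho(\beta)=\Theta(1/\log(2+1/\beta))$ for all $\beta>0$.*

*Proof.* Since $G(1,1/2)>1$, we have $D_1<1/2$. Since $Z_j$ increases, (1) shows that $D_j$ decreases. Hence $jD_j\le Z_j\le j$. From (1) and $0\le u\log(1+v/u)\le v\log e$ we get
$$\log(1+j)\le\frac1{D_j}\le\log\Big(1+\frac j{D_j}\Big)+\log e .$$
So $1/D_j=(1+o(1))\log j$, and summing gives (i).

The formula in (ii) holds at both ends of the interval, hence on all of it. The slopes satisfy $\lambda_1=1-2D_1>0$ and $\lambda_{j+1}-\lambda_j=(j+2)(D_j-D_{j+1})>0$. By (i), $\rho$ is continuous at $0$. This proves (ii). Part (iii) follows from (i) and monotonicity. ∎

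For $w>0$ and $0\le m\le\infty$, put $\Psi(w,m)=w\,\rho(m/w)$. This function is homogeneous of degree one. As $\rho$ is concave and nondecreasing with $\rho(0)=0$, it is nondecreasing in both arguments and satisfies
$$\Psi(w,m)+\Psi(w',m')\le\Psi(w+w',m+m'),\tag{2}$$
$$\Psi(w,m+m')\le\Psi(w,m)+\Psi(w,m').\tag{3}$$
Moreover, $Z_j\le\Psi(j+1,1)$ for all $j\ge0$. Throughout, we write
$$L=\log(1/\delta)\qquad\text{and}\qquad\Phi=\Psi(n\log n,L)=\rho(\beta)\,n\log n .$$

## 3 The Randomized Strategy

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ and all $n\ge n_0(\varepsilon)$, there is a randomized strategy that always identifies the secret and has the following property. For every secret and every $\delta\in[0,1)$, with probability at least $1-\delta$ it asks at most*
$$(1+\varepsilon)\,\Phi+O(\varepsilon^{-1}n\log\log n)$$
*queries.*

### 3.1 A High Level View

The strategy first relabels the positions by a uniformly random permutation. We may thus assume that $\pi$ is uniform. All later choices follow fixed deterministic rules.

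Put $\eta=\varepsilon/10$, and define
$$d_0=\lceil4\log\log n\rceil,\qquad\Delta_\ell=\lfloor\eta d_\ell\rfloor,\qquad d_{\ell+1}=d_\ell+\Delta_\ell .$$
Let $t$ be the first index with $d_t\ge\log n$. For large $n$ we have $t=O(\eta^{-1}\log\log n)$ and $d_t\le(1+\eta)\log n$. For all $\ell<t$ we also have
$$\Delta_\ell\le\eta\log n\qquad\text{and}\qquad\lceil\log\Delta_\ell\rceil+3\le\eta\Delta_\ell .\tag{4}$$

There are $n$ rounds. After round $s$ the strategy holds a string $x$, candidate sets $V_1,\dots,V_s\subseteq[n]$, and a partition of $[s]$ into *levels* $J_0,\dots,J_t$. They satisfy three invariants.

1. The sets $V_i$ are pairwise disjoint, $\pi(i)\in V_i$ for all $i\le s$, and $f(x)\ge s$.
2. If $i\in J_\ell$, then $|V_i|\le\lceil n/2^{d_\ell}\rceil$. In particular, the sets on level $t$ are singletons.
3. $|J_\ell|<2^{\Delta_\ell}$ for all $\ell<t$.

Initially $s=0$ and $x$ is arbitrary. We write $U$ for the current union of the candidate sets. There are two basic operations.

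**Lift($\ell$)** splits each $V_i$ with $i\in J_\ell$ into $2^{\Delta_\ell}$ parts of nearly equal size, some possibly empty. It replaces $V_i$ by the part containing $\pi(i)$ and moves all of $J_\ell$ to level $\ell+1$. Section 3.2 shows how to do this.

**Test** queries $x$ and the string $y$ obtained from $x$ by flipping all positions outside $U$. Both scores are at least $s$. Exactly one of them exceeds $s$ if and only if $\pi(s+1)\notin U$. If $\pi(s+1)\in U$, we speak of a *collision*.

> **Round $s+1$.**
>
> 1. Set $K\leftarrow0$ and $R\leftarrow[n]$.
> 2. While Test reports a collision: set $R\leftarrow\bigcup_{i\in J_K}V_i$, call Lift($K$), and increase $K$ by one.
> 3. Replace $x$ by the string of the last test whose score exceeds $s$. Set $R\leftarrow R\setminus U$.
> 4. Let $\ell=\max\{K-1,0\}$. Halve $R$, keeping the half that contains $\pi(s+1)$, until $|R|\le\lceil n/2^{d_\ell}\rceil$. Set $V_{s+1}\leftarrow R$ and add $s+1$ to $J_\ell$.
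> 5. For $\ell=0,\dots,t-1$: if $|J_\ell|\ge2^{\Delta_\ell}$, call Lift($\ell$).

We call the lifts in step 2 *forced*. After $t$ forced lifts we have $U=\{\pi(1),\dots,\pi(s)\}$, so the loop ends with $K\le t$.

After step 3 we have $\pi(s+1)\in R$. This is clear if $K=0$. Otherwise the last lift removed $\pi(s+1)$ from $U$, so it lay in one of the lifted sets. Each halving takes one query, because flipping a subset of $R$ in $x$ gives score $s$ exactly when the subset contains $\pi(s+1)$.

The invariants therefore hold again after step 5. After round $n$ we have $x=z$, and the $n$ disjoint sets $V_i$ are singletons. So the secret is known.

The point of step 4 is that collisions are informative. A position that forces many lifts is thereby confined to a small set, and it can skip almost all the levels that it forced.

### 3.2 Size Reduction

**Lemma 3.2.** *Assume invariant 1. Suppose that $j$ of the sets $V_i$ are each split into $2^\Delta$ parts, where $\Delta\ge1$ is an integer. Then the parts containing the respective positions $\pi(i)$ can be found deterministically with at most*
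$$Z_j\,(\Delta+\lceil\log\Delta\rceil+3)+j$$
*queries.*

*Proof.* Assume $j\ge1$, and let $\Gamma=\Delta+\lceil\log\Delta\rceil+3\le4\Delta$. Define $N_1=\Gamma$ and $N_{i+1}=N_i+\lceil D_i\Gamma\rceil$. Then $Z_i\Gamma\le N_i\le Z_i\Gamma+i$.

For integers $u,v\ge1$, a standard estimate [9, Ch. 10, Lemma 7] states that
$$\binom{u+v}u\ge2^{G(u,v)}\sqrt{\frac{u+v}{8uv}}\ge\frac{2^{G(u,v)}}{\sqrt{8v}} .$$
Take $u=N_i$ and $v=\lceil D_i\Gamma\rceil\le\Gamma$. By (1) we have $G(u,v)\ge\Gamma$, and hence
$$\binom{N_{i+1}}{N_i}\ge\frac{2^\Gamma}{\sqrt{8\Gamma}}\ge2^\Delta .$$

Let $r_1>r_2>\dots>r_j$ be the indices of the $j$ sets. Label the parts of $V_{r_i}$ by distinct binary words of length $N_i$. For $i\ge2$, use only words with exactly $N_{i-1}$ zeros. We have just seen that there are enough of these. Let $c_i$ be the label of the part containing $\pi(r_i)$.

We read the words $c_i$ from left to right, keeping a pointer to the next unread bit of each. To form a query, start from $x$. In each $V_{r_i}$, flip the parts whose label has a one at the pointer. If $c_i$ has been read completely, flip nothing in $V_{r_i}$.

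By disjointness, no position among $\pi(1),\dots,\pi(s)$ other than the $\pi(r_i)$ is flipped. If the score is $r_i-1$, then the next bits of $c_j,\dots,c_{i+1}$ are zero and the next bit of $c_i$ is one. If the score is at least $s$, then all next bits are zero. We advance the pointers of the words from which a bit was read.

Every query reads a bit of $c_j$. A bit of $c_{i-1}$ is read exactly when a zero of $c_i$ is read. The number of zeros in $c_i$ equals the length of $c_{i-1}$. By downward induction on $i$, no word is read beyond its end during the first $N_j$ queries, and these queries read all words completely. ∎

### 3.3 Collisions

Let $K_s$ be the number of forced lifts in round $s$. Then $m_\ell=|\{s\mid K_s>\ell\}|$ is the total number of forced lifts of level $\ell$, including those of an empty level.

**Lemma 3.3.** *For $0\le s<n$ and $0\le\ell<t$,*
$$\Pr[K_{s+1}>\ell\mid\pi(1),\dots,\pi(s)]\le\frac{tn}{n-s}\,2^{-(1-\eta)d_\ell}.$$

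*Proof.* Every change to the sets and levels in the first $s$ rounds depends only on where $\pi(1),\dots,\pi(s)$ lie. These positions therefore determine $K_1,\dots,K_s$, as well as the sets and levels after round $s$. They also determine the union $U'$ that would result from then calling Lift($0$), …, Lift($\ell-1$).

We have $K_{s+1}>\ell$ if and only if $\pi(s+1)\in U'$. This event has conditional probability $(|U'|-s)/(n-s)$. By invariants 2 and 3,
$$|U'|-s\le\sum_{i<t}2^{\eta d_i}\cdot\frac n{2^{\max\{d_i,d_\ell\}}}\le tn\,2^{-(1-\eta)d_\ell}.\qquad∎$$

For $0\le k<t$, define
$$\mu_k=n\,2^{-d_k/4},\qquad M_k=\sum_{\ell=k}^{t-1}\Delta_\ell m_\ell=\sum_{s=1}^n\max\{0,d_{K_s}-d_k\}.$$

**Lemma 3.4.** *With probability at least $1-\delta$, all $k<t$ satisfy*
$$(1-2\eta)M_k\le L+\log t+\eta\mu_k .$$

*Proof.* There is nothing to prove for $\delta=0$. Let $\theta=1-2\eta$. Then $\theta d_{\ell+1}\le\theta(1+\eta)d_\ell\le(1-\eta)d_\ell$. By Lemma 3.3,
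$$\begin{aligned}
\mathbb E\big[2^{\theta\max\{0,d_{K_{s+1}}-d_k\}}\mid\pi(1),\dots,\pi(s)\big]
&\le1+\frac{tn}{n-s}\sum_{\ell=k}^{t-1}2^{\theta(d_{\ell+1}-d_k)-(1-\eta)d_\ell}\\
&\le1+\frac{t^2n}{n-s}\,2^{-\theta d_k}.
\end{aligned}$$
Applying this to the rounds one after another gives
$$\log\mathbb E[2^{\theta M_k}]=O(t^2n\log n)\cdot2^{-\theta d_k}.$$
Since $\theta\ge3/4$ and $2^{d_k/2}\ge\log^2n$, the right side is $O(t^2/\log n)\,\mu_k$. This is at most $\eta\mu_k$ for large $n$. By Markov's inequality, the claimed bound fails for a given $k$ with probability at most $\delta/t$. ∎

### 3.4 Proof of Theorem 3.1

Each index takes part in at most one lift per level. The numbers of sets in all lifts therefore sum to at most $nt$. We bound the costs as follows.

- The tests use at most $2n(t+1)$ queries.
- Step 4 uses at most $d_0$ queries if $K=0$. Otherwise it uses at most $\lceil\log j\rceil\le j$ queries, where $j$ is the number of sets in the last forced lift. The total is at most $nd_0+nt$.
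- A lift in step 5 involves $j\ge2^{\Delta_\ell}$ sets. By Lemmas 2.1(i) and 3.2 it uses $O(j)$ queries. The total is $O(nt)$.
- By Lemma 3.2 and (4), a forced lift of $j$ sets on level $\ell$ uses at most $(1+\eta)\Delta_\ell Z_j+j$ queries.

Let $C_\ell$ be the sum of $Z_j$ over the forced lifts of level $\ell$. The number of queries is then at most
$$(1+\eta)\sum_{\ell<t}\Delta_\ell C_\ell+O(\eta^{-1}n\log\log n).\tag{5}$$

An index $s$ can visit level $\ell$ only if $K_s\le\ell+1$. Round $s$ forces a lift of level $\ell$ only if $K_s\ge\ell+1$. Hence the sum of $j+1$ over the forced lifts of level $\ell$ is at most
$$n_\ell:=n+|\{s\mid K_s=\ell+1\}|\le2n .$$
From $Z_j\le\Psi(j+1,1)$ and (2) we obtain $C_\ell\le\Psi(n_\ell,m_\ell)$. By (4),
$$\sum_{\ell<t}\Delta_\ell n_\ell\le nd_t+\eta n\log n\le(1+2\eta)\,n\log n .$$

Assume the event of Lemma 3.4. Let $k$ be the lowest level with $m_k>\mu_k$, and let $k=t$ if there is none. For $\ell<k$, Lemma 2.1(iii) gives
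$$\Delta_\ell C_\ell\le\Delta_\ell\,\Psi(2n,\mu_\ell)=O(n\Delta_\ell/d_\ell)=O(n).$$
These levels contribute $O(nt)$ in total.

If $k<t$, then $M_k>\mu_k$, so Lemma 3.4 yields $(1-3\eta)M_k\le L+\log t$. Using homogeneity, (2), and (3), we get
$$\begin{aligned}
\sum_{\ell=k}^{t-1}\Delta_\ell C_\ell
&\le\Psi\big((1+2\eta)n\log n,\;M_k\big)\\
&\le\frac{\Psi(n\log n,\;L+\log t)}{1-3\eta}\\
&\le\frac{\Phi+\Psi(n\log n,\log t)}{1-3\eta}.
\end{aligned}$$
Here $\Psi(n\log n,\log t)=O(n)$ by Lemma 2.1(iii). Since $(1+\eta)/(1-3\eta)\le1+\varepsilon$, substitution in (5) proves the theorem. ∎

## 4 The Lower Bound for Small Error

**Theorem 4.1.** *Fix a deterministic strategy and $\delta\in[0,1)$, and let the secret be uniformly random. With probability greater than $\delta$, none of the first*
$$\Big(1-O\Big(\frac{\log\log n}{\log n}\Big)\Big)\Phi-O(n)$$
*queries equals $z$. The implied constants are absolute.*

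The idea is as follows. Consider $j$ consecutive positions in the order $\pi$, and the queries that get past them. Until the strategy has located these positions exactly, all such queries also agree on some further position. With probability about $1/n$, that position comes next and all these queries have it wrong. Locating $j$ positions takes about $Z_j\log n$ queries. At error $n^{-\beta n}$, the strategy must survive about $\beta n$ such accidents, one in every $j+1=1/\beta$ positions.

Let $n$ be large, and put
$$n'=\lfloor n-n/\log n\rfloor,\qquad b=\log n-\log\log n-2 .$$
Call a prefix of length $s$ *$\tau$-slow* if, for every secret extending it, the first $\tau$ scores are smaller than $s$. These $\tau$ queries and their scores are then the same for all extensions. The empty prefix is $0$-slow.

### 4.1 Delaying the Strategy on One Block

**Lemma 4.2.** *Let $j\ge1$ and $s+j+1\le n'$, and put $u=\lfloor Z_jb\rfloor$. If a prefix of length $s$ is $\tau$-slow, then at least a fraction $1/(2n\log n)$ of its extensions of length $s+j+1$ are $(\tau+u)$-slow.*

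*Proof.* Extend the prefix uniformly at random to length $s+j$. Run the strategy with the truncated answers $\min\{f,s+j\}$. Let $Y=(Y_1,\dots,Y_u)$ be the answers to queries $\tau+1,\dots,\tau+u$. Call one of these queries *passing* if its answer is $s+j$.

Let $C$ be the set of positions outside $\{\pi(1),\dots,\pi(s)\}$ on which all passing queries agree. If no query passes, $C$ consists of all these positions. The set $C$ is a function of $Y$, and it contains
$$A=\{\pi(s+1),\dots,\pi(s+j)\}.$$

Suppose that $C\ne A$. Choose $\pi(s+j+1)\in C\setminus A$, and let $z$ differ there from all passing queries. With this choice the true scores equal the truncated ones, so the extended prefix is $(\tau+u)$-slow. A random extension makes such a choice with probability at least $1/(2n)$. It remains to prove that $\Pr[C\ne A]\ge1/\log n$.

Assume the contrary. Fix $i\in[j]$, and let $O_i$ consist of the positions and bits of the other $j-1$ random entries of the prefix. Given $O_i$, the position $\pi(s+i)$ is uniform on $n-s-j+1\ge n/\log n$ values. If $C=A$, it can be recovered from $Y$ and $O_i$. Writing $H$ for Shannon entropy, Fano's inequality gives $H(\pi(s+i)\mid Y,O_i)<2$. Therefore
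$$H(Y\mid O_i)\ge H(\pi(s+i)\mid O_i)-H(\pi(s+i)\mid Y,O_i)>b .\tag{6}$$

Given $O_i$ and $Y_1,\dots,Y_{p-1}$, we know the next query, and we know whether $Y_p\ge s+i-1$. If not, we know $Y_p$. If so, then $Y_p$ is determined by whether $Y_p\ge s+i$. Since dropping conditions does not decrease entropy,
$$H(Y_p\mid Y_1,\dots,Y_{p-1},O_i)\le G\big(\Pr[Y_p\ge s+i],\;\Pr[Y_p=s+i-1]\big).$$
For $0\le i\le j$, let $q_i$ be the expected number of $p\in[u]$ with $Y_p\ge s+i$. Summing over $p$, and using (6) and the superadditivity of $G$, we obtain
$$G(q_i,\;q_{i-1}-q_i)>b\qquad(i\in[j]).\tag{7}$$

We claim that $q_{j-k}>Z_kb$ for all $k\in[j]$. For $k=1$ this follows from (7), since $G$ is at most the sum of its arguments. Now let $i=j-k\ge1$, and suppose that $q_i>Z_kb$ but $q_{i-1}\le Z_{k+1}b$. We have $Z_k/Z_{k+1}\ge1/2$, and $h$ decreases on $[1/2,1]$. Thus
$$G(q_i,\;q_{i-1}-q_i)\le Z_{k+1}b\;h\Big(\frac{q_i}{Z_{k+1}b}\Big)\le Z_{k+1}b\;h\Big(\frac{Z_k}{Z_{k+1}}\Big)=b .$$
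This contradicts (7) and proves the claim. For $k=j$ it gives $u\ge q_0>Z_jb$, contrary to the choice of $u$. ∎

### 4.2 Concluding the Proof of Theorem 4.1

Let $\kappa=\log(2n\log n)$ and
$$m=\min\{\lceil L/\kappa\rceil-1,\;\lfloor n'/2\rfloor\}.$$
If $m=0$, then $L\le\kappa$ and $\Phi=O(n)$, so there is nothing to prove.

Otherwise let $j=\lfloor n'/m\rfloor-1\ge1$. Divide $[n']$ into $m$ consecutive blocks of length $j+1$ or $j+2$. For either length $w$ we have $Z_{w-1}=D_jw+\lambda_j$. By Lemma 2.1(ii), the sum of $Z_{w-1}$ over the blocks is
$$D_jn'+\lambda_jm=\Psi(n',m).$$

Apply Lemma 4.2 to the blocks in order. With probability at least $2^{-\kappa m}>\delta$, the prefix of length $n'$ is $\tau$-slow for some $\tau\ge b\,\Psi(n',m)-m$. In that case $z$ is not among the first $\tau$ queries.

It remains to estimate $\tau$. We have $m+1\ge\min\{L/\kappa,n'/2\}$, and $\rho$ is constant from $1/2$ on. So (3) gives
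$$\Psi(n',m)\ge\Psi(n',L/\kappa)-\Psi(n',1).$$
As $\Psi(n',1)=O(n/\log n)$, homogeneity yields
$$\tau\ge\Psi(bn',\;bL/\kappa)-O(n).$$
Both $bn'/(n\log n)$ and $b/\kappa$ are $1-O(\log\log n/\log n)$. The theorem follows from the monotonicity and homogeneity of $\Psi$. ∎

## 5 The Lower Bound for Large Error

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds for all large $n$. For a uniformly random secret, every deterministic strategy queries $z$ within its first $cn\log\log n$ queries with probability less than $2^{-(1-\varepsilon)n}$.*

Fix a strategy and consider its first $T$ scores $y_1,\dots,y_T$. Say that it *succeeds* if one of them is $n$. Let $y^*_\tau=\max\{0,y_1,\dots,y_{\tau-1}\}$. Query $\tau$ is a *record* if $y_\tau>y^*_\tau$. Otherwise its *lag* is $a_\tau=y^*_\tau-y_\tau$. Let $r$ be the number of records with score below $n$.

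We show that, at every scale $B$, each record requires about $\log B$ bits of information from queries of lag less than $B$. A query of lag $a$ supplies only $O(\log(a+3))$ bits. It can thus be of substantial use at only a few of the scales $B=2^{2^i}$.

### 5.1 One Scale

**Lemma 5.2.** *Let $B\in[2..n]$. Outside an event of probability at most $2^{-n}$, success implies*
$$r\log B\le13n+2\sum_{\tau:\;a_\tau<B}\log(a_\tau+3),\tag{8}$$
*where the sum ranges over queries that are not records.*

*Proof.* Consider the *windows* $[s..s']$, where $s<n$ is a nonnegative multiple of $B$ and $s'=\min\{s+B,n\}$. There are at most $2n/B$ of them.

For a given window, follow the run up to and including the first score of at least $s'$, or up to query $T$ if there is none. The *trace* $\sigma=(\sigma_1,\sigma_2,\dots)$ of the window lists the values $\min\{y_\tau,s'\}$ for the queries in this stretch with $y_\tau\ge s$. It is determined by the prefix of length $s'$. Let $r(\sigma)$ be the number of distinct entries of $\sigma$ minus one, or zero if $\sigma$ is empty. Define the weight
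$$\omega(\sigma)=\prod_i\big(|\sigma_i-\max\{s,\sigma_1,\dots,\sigma_{i-1}\}|+3\big)^{-2}.$$

**The total weight.** Condition on the prefix of length $s$. Scores below $s$ can then be computed from the queries. The trace therefore determines all queries of the stretch and the time at which it ends. In particular, no possible trace is a proper initial segment of another. Since $\sum_{a\in\mathbb Z}(|a|+3)^{-2}<1$, induction over the tree of traces shows that
$$\sum_\sigma\omega(\sigma)\le1 .\tag{9}$$

**The probability of a trace.** Fix a possible trace $\sigma$ with distinct entries $v_0<\dots<v_k$, where $k=r(\sigma)\ge1$. Let $x^0,\dots,x^k$ be the first queries that produce these entries. For $i<k$, let $P_i$ be the set of positions at which $x^i$ differs from $x^k$ while $x^{i+1},\dots,x^k$ all agree. These sets are pairwise disjoint.

If $\sigma$ occurs, then $\pi(v_i+1)\in P_i$ for all $i<k$. Under our conditioning, the $k$ positions $\pi(v_i+1)$ are exchangeable. The $k!$ ways of assigning them to the sets $P_i$ are disjoint events of equal probability. So $\sigma$ has conditional probability at most $1/r(\sigma)!$. This bound is trivial when $r(\sigma)=0$.

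By (9), the conditional expectation of $r(\sigma)!\,\omega(\sigma)$ is at most one. Exposing the windows in order shows that the product of these quantities over all windows has expectation at most one. By Markov's inequality, with probability at least $1-2^{-n}$,
$$\sum_{\text{windows}}\log\big(r(\sigma)!\big)\le n+\sum_{\text{windows}}\log\frac1{\omega(\sigma)} .\tag{10}$$

**The two sides of (10).** If the strategy succeeds, the trace of $[s..s']$ ends with $s'$ and contains every record score in $[s..s'-1]$. The values $r(\sigma)$ therefore sum to at least $r$. As $k!\ge B^ke^{-B}$ for all $k\ge0$, the left side of (10) is at least
$$r\log B-2n\log e\ge r\log B-3n .$$

A query that is not a record appears in the trace of $[s..s']$ only if $s\le y_\tau\le y^*_\tau<s'$. It thus appears in at most one trace, and only if $a_\tau<B$. It then contributes $2\log(a_\tau+3)$ to the right side.

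The records in a trace have strictly increasing entries. There are at most $s'-s+1$ of them, and their differences in the definition of $\omega$ sum to at most $s'-s$. Since $2\log(a+3)\le4+a$ for $a\ge0$, they contribute at most $9(s'-s)$. Over all windows this is at most $9n$. Combining the estimates gives (8). ∎

### 5.2 Concluding the Proofs of Theorems 5.1 and 1.1

*Proof of Theorem 5.1.* Let $I=\lfloor\log\log n\rfloor$. Apply Lemma 5.2 with $B=2^{2^i}$ for $0\le i<I$, divide (8) by $2^i$, and sum over $i$.

Consider a query of lag $a$, and let $i_0\ge0$ be minimal with $a<2^{2^{i_0}}$. Then $\log(a+3)\le2^{i_0+1}$. The query contributes at most $2\cdot2^{i_0+1}\sum_{i\ge i_0}2^{-i}=8$ to the sum. Hence, outside an event of probability at most $I2^{-n}$, success implies
$$rI\le26n+8T .$$
Choose $\gamma\in(0,1/2)$ with $h(\gamma)+\gamma<\varepsilon$, and put $c=\gamma/9$. For $T\le cn\log\log n$ and large $n$, the last inequality gives $r\le r_0:=\lfloor\gamma n\rfloor$.

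It remains to bound the probability of succeeding with so few records. For $k\in[n-1]$, let $E_k$ be the event that one of the $T$ queries has score at least $k$, and that the first such query has score greater than $k$.

Condition on $\pi$ and on $z_{\pi(1)},\dots,z_{\pi(k)}$. This determines that query, if it exists, and the events $E_1,\dots,E_{k-1}$. The bit $z_{\pi(k+1)}$ is still uniform, so $E_k$ has conditional probability at most $1/2$. Consequently, for each $S\subseteq[n-1]$, the events $E_k$ with $k\in S$ all hold with probability at most $2^{-|S|}$.

If the strategy succeeds, then $E_k$ holds unless $k$ is a record score. The success probability is therefore at most
$$I\,2^{-n}+\binom{n-1}{r_0}2^{-(n-1-r_0)}\le I\,2^{-n}+2^{1-(1-h(\gamma)-\gamma)n}.$$
For large $n$ this is less than $2^{-(1-\varepsilon)n}$. ∎

*Proof of Theorem 1.1.* Stop the strategy of Theorem 3.1 when it reaches the stated number of queries. For every fixed $\varepsilon'\in(0,1]$ and large $n$, this gives
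$$Q(n,\delta)\le(1+\varepsilon')\,\Phi+O(n\log\log n/\varepsilon').$$
By the averaging argument of Section 2, Theorems 4.1 and 5.1 give
$$Q(n,\delta)\ge(1-o(1))\,\Phi-O(n)\qquad\text{and}\qquad Q(n,\delta)\ge cn\log\log n-1 .$$
Both lower bounds hold even if only $z$ has to be found.

By Lemma 2.1(iii), $\Phi=\Theta(n\log n/\log(2+1/\beta))$. This proves (a). Under the assumption of (b), we have $\log(2+1/\beta)=o(\log n/\log\log n)$, so $n\log\log n=o(\Phi)$. As $\varepsilon'$ is arbitrary, (b) follows. ∎

## References

[1] P. Afshani, M. Agrawal, B. Doerr, C. Doerr, K. G. Larsen, and K. Mehlhorn. The query complexity of a permutation-based variant of Mastermind. *Discrete Applied Mathematics* 260, 2019. arXiv:1812.08480.

[2] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. *FOCS*, 2022. arXiv:2207.04342.

[3] B. Doerr and C. Winzen. Black-box complexity: Breaking the $O(n\log n)$ barrier of LeadingOnes. *Artificial Evolution*, 2011. arXiv:1210.6465.

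[4] C. Doerr. Complexity theory for discrete black-box optimization heuristics. arXiv:1801.02037, 2018.

[5] C. Doerr and J. Lengler. The (1+1) elitist black-box complexity of LeadingOnes. *Algorithmica* 80, 2018. arXiv:1604.02355.

[6] S. Droste, T. Jansen, and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems* 39, 2006.

[7] M. Fredman and M. Saks. The cell probe complexity of dynamic data structures. *STOC*, 1989.

[8] C. Heegard. On the capacity of permanent memory. *IEEE Transactions on Information Theory* 31, 1985.

[9] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes.* North-Holland, 1977.

[10] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing* 35, 2006.

[11] R. L. Rivest and A. Shamir. How to reuse a "write-once" memory. *Information and Control* 55, 1982.

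[12] A. Shpilka. Capacity achieving multiwrite WOM codes. arXiv:1209.1128, 2012.

[13] A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.
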